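# No Faithful Advantage Estimator Can Abolish Abstention Collapse: Quadrature Threshold and Minimax Law for Error-Penalized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with the score $+1/{-\lambda}/0$ (correct, wrong, abstain) can drive a model to refuse every prompt. Che et al. (2026) tie this collapse to a mean accuracy below Chow's threshold $t^*=\lambda/(1+\lambda)$, and leave a better advantage estimator as a possible way out. We determine how far that route goes in the expected-update dynamics. Call an estimator *faithful* if it teaches Chow's decision on every prompt trained in isolation. With $G$ rollouts per prompt, the deciding statistic is the largest Gauss quadrature node of the accuracy distribution. When the node lies below $t^*$, every faithful reward-based estimator collapses on weakly coupled readouts. When it lies above, an explicit estimator does not. Without a KL anchor the collapse can be permanent, even when the gate reads the true accuracy and the update has no saturation factor. For a linear gate with a perfectly informative signal, we compute the minimax lost utility exactly: it is a Chebyshev expression of order $\min\{1,\lambda/G^2\}$. For polynomially bounded advantages it is $\sqrt{\lambda/G}$ up to logarithms.

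## 1 Introduction

Penalizing errors is a standard prescription against hallucination (Kalai et al. 2025). Che et al. (2026) show how it can backfire when prompts share a readout. Under their condition (B1), that mean accuracy is below $t^*$, the losing prompts push the shared bias down and silence the profitable prompts too. They derive the drift of vanilla policy gradient, RLOO, GRPO and DAPO. They also prove that discarding zero-gradient groups cannot help, which leaves changing the score or the estimator.

That leaves a large design space. An estimator can inspect a whole group, guess whether the prompt is known, and mute the prompts that are not; recent methods move in this direction (Gao et al. 2026; Pan et al. 2026). We prove lower bounds for this entire space and construct estimators that meet them.

**The obstruction in one formula.** The expected update from $G$ rollouts is a polynomial $d(q)$ of degree at most $G$ in the prompt's accuracy $q$. Gauss quadrature integrates such polynomials exactly:

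$$
\mathbb E[d(q)]=\sum_j \pi_j\,d(\xi_j),\qquad \pi_j\ge0. \tag{1}
$$

The nodes $\xi_j$ depend only on the population and on $G$. If they all lie below $t^*$, the population exerts the same force as one in which no prompt is worth answering.

**Contributions.**

1. **Threshold.** Condition (B1) is the case $G=1$ of a sharp condition on the largest node. The collapse law extends to every faithful reward-based estimator (Theorem 1).
2. **Trap.** A single instance with a perfect signal defeats all faithful estimators forever, including on the four-parameter head of Che et al. (Theorem 2). For the frozen-feature head the threshold is sharp (Theorem 3).
3. **Minimax law.** We find the exact worst-case loss of the best faithful estimator (Theorem 4).
4. **Bounded advantages.** With polynomially bounded advantages, the rate in $G$ slows from $G^{-2}$ to $G^{-1/2}$, up to logarithms (Theorem 5).

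## 2 Setting

A prompt $x$ has a fixed accuracy $q(x)\in[0,1]$, with law $\mu$. A rollout answers with probability $p=\sigma(v_\theta(x))$, where $\sigma$ is the logistic function, and an answer is correct with probability $q$. Answering earns $m(q)=(1+\lambda)q-\lambda$ on average, which is positive exactly when $q>t^*$ (Chow 1970). The utility is $U=\mathbb E[p\,m]$ and its optimum is $U^*=\mathbb E[m_+]$. Throughout, $\mu$ has mass on both sides of $t^*$.

**Estimators.** Draw $G$ independent rollouts of one prompt, with rewards $r_i\in\{1,-\lambda,0\}$. An *estimator* is any choice of advantages $A_i(v;r_1,\dots,r_G)$, so it includes any rescoring of the three outcomes. Its *drift* is

$$
d(v,q)=\mathbb E\Big[\frac1G\sum_i A_i\,\big(\mathbf 1\{r_i\neq0\}-p\big)\Big].
$$

This is a polynomial of degree at most $G$ in $q$. We assume it is bounded and locally Lipschitz. Training follows the expected update

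$$
\dot\theta=\mathbb E\big[\big(d(v,q)-\beta\sigma'(v)(v-v_0)\big)\nabla_\theta v\big]. \tag{2}
$$

The second term is the gradient of the KL anchor to the initial gate $v_0$. We take $\beta=0$ unless stated otherwise.

An estimator is *reward-based* if its advantages do not depend on $v$. It is *faithful* if $d(v,q)$ always has the sign of $m(q)$. Equivalently, a prompt with its own logit and $q\ne t^*$ converges to Chow's decision from every start.

Vanilla policy gradient and RLOO (Ahmadian et al. 2024) are faithful. GRPO (Shao et al. 2024) is faithful at $\lambda=1$, and for every $\lambda\ge1$ its drift is negative on $q<1/2$ (Appendix C).

**Weighted estimators.** Write a polynomial of degree at most $G-1$ as $W(q)=\sum_k W_k\binom{G-1}{k}q^k(1-q)^{G-1-k}$. Set $A_i=r_iW_k$ if the other $G-1$ rollouts all answer and exactly $k$ of them are correct, and $A_i=0$ otherwise. By independence,

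$$
d(v,q)=p^G(1-p)\,m(q)\,W(q). \tag{3}
$$

This estimator is reward-based, and it is faithful when $W>0$ on $[0,1]$. The construction adapts the Bernstein recipe of Davis and Recht (2025).

## 3 Anatomy of the Barrier

We first identify what a group can see, and then derive two dynamical consequences. Full proofs are in the appendix.

### 3.1 A Group Sees Only $G$ Moments

For a probability measure $\nu$ on $[0,1]$, define

$$
\tau_G(\nu)=\min\{\tau:\ \text{some probability measure on }[0,\tau]\text{ has the same first }G\text{ moments as }\nu\}.
$$

Since $\tau_1$ is the mean, (B1) reads $\tau_1(\mu)<t^*$. The next lemma puts classical moment theory in the form we need.

**Lemma 1 (The largest node).** *Let $\nu$ have mass above $t^*$, and let $W$ range over polynomials of degree at most $G-1$.*

*(a) If $\nu$ has infinite support, $\tau_G(\nu)$ is the largest zero of the degree-$n$ orthogonal polynomial of $\nu$ when $G=2n-1$, and of $q\,\nu(dq)$ when $G=2n$.*

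*(b) If $\tau_G(\nu)<t^*$, then $\int mW\,d\nu<0$ for every nonzero $W$ that is nonnegative on $[0,1]$.*

*(c) If $\tau_G(\nu)>t^*$, then $\int mW\,d\nu>0$ for some $W$ that is positive on $[0,1]$.*

### 3.2 The Collapse Law for Every Estimator

Fix an initial bias $b$. A *readout of gain $\delta$* is $v=c_0+\delta h(\omega,x)$, with both $c_0$ and $\omega$ trained. We require $\|\nabla_\omega h\|\le1$ and a bounded Hessian, with $c_0=b$ and $|h|\le1$ initially. The function $h$ is otherwise arbitrary and may be able to represent Chow's rule.

**Theorem 1 (Quadrature threshold).**

*(i) Suppose $\tau_G(\mu)<t^*$. Every faithful reward-based estimator has an order $k\in\{1,\dots,G\}$ and constants $C,\kappa,\delta_0>0$, independent of $h$, such that for $\delta,\beta\le\delta_0$ and every prompt $x$,*

$$
C^{-1}(1+t)^{-1/k}\le p_t(x)\le C(1+t)^{-1/k}\qquad\text{for } t\le\min\{e^{\kappa/\delta^2},T_\beta\}.
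$$

*Here $T_\beta=e^{\kappa/\beta}$ if $k=1$, $T_\beta=\kappa/\beta$ if $k\geq 2$, and $T_0=\infty$.*

*(ii) Suppose $\tau_G(\mu)>t^*$. There are a faithful weighted estimator and $\kappa,\delta_0>0$ with $\mathbb E[p_t\mathbf 1\{q>t^*\}]\ge\kappa$ at all times. This holds for every $\beta\ge0$ and every smooth gate whose initial logits lie within $\delta_0$ of $b$.*

*Proof idea.* By Lemma 1(b), the bias falls at a speed comparable to $\mathbb E|d|$, while differences between prompts grow at speed $O(\delta^2\,\mathbb E|d|)$. For (ii), the flow ascends a potential that starts positive and vanishes under total refusal.

A better estimator can therefore go beyond (B1), but only as far as the largest node.

### 3.3 Perfect Self-Knowledge Does Not Help

Now give the gate a noiseless signal $s=s(q)$, where $s:[0,1]\to[0,1]$ is continuous and strictly increasing. The main example is $s=q$. Let $s^*=s(t^*)$, and let $\mu_s$ be the probability measure proportional to $s\,d\mu$. We use the head of Che et al., with its feature either frozen or trained:

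$$
\text{frozen: } v=c_0+c_4s,\qquad\qquad \text{full: } v=c_0+c_4\,\sigma(ws+a).
$$

Both start flat, with $c_4=0$ and $c_0=b$, and we write $p_0=\sigma(b)$. The full head starts with $w>0$ and $a\ge w/s^*-2$. For example, $(w,a)=(1,0)$ qualifies when $s=q$ and $\lambda\ge1$.

**Theorem 2 (One trap for all estimators).** *Suppose $\tau_G(\mu_s)<t^*$.*

*(i) For every faithful estimator and both heads, $p_t$ is decreasing in $q$ and $U_t<0$ at every time $t>0$. For the frozen head, $\sup_q p_t(q)\to0$.*

*(ii) For the frozen head, $U_t<0$ forever under any estimator, even a time-varying one, whose drift is always negative on $q\le\tau_G(\mu_s)$.*

*(iii) Fix the frozen head, a faithful estimator and $\varepsilon>0$. For all small enough $\beta>0$, the utility cannot become nonnegative before a time at which $\sup_qp_t(q)<\varepsilon$.*

*Proof idea.* To rank prompts correctly, the policy must leave the set of flat policies in the direction $c_4>0$. At every flat policy $\dot c_4=\mathbb E[s\,d]$, which is negative by (1).

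The theorem covers $A_i=r_i/(p(1-p))$, whose drift is $m(q)$, so removing the saturation factor does not remove the trap. Grading the candidate answers of abstaining rollouts does not remove it either, because the drift still has degree at most $G$.

**Corollary 1 (What a complete repair must give up).** *Suppose that, for some $t_0>0$, an estimator has $d(v,q)<0$ for all $v$ and all $q<t_0$. Then some frozen-head instance has a positive fraction of prompts with $q=1$, and yet $U_t<0$ forever.*

This applies to GRPO for every $\lambda\ge1$. The Brier-trained report of Che et al. avoids the hypothesis: its gradient $2(q-c)$ pushes upward on any prompt with $q>0$ once the report $c$ is low enough.

## 4 The Best Estimator-Level Repair

This section concerns the frozen head. The threshold of Theorem 2 is sharp, and above it Chow's rule is learned in full.

**Theorem 3 (Converse).** *If $\tau_G(\mu_s)>t^*$, some faithful weighted estimator has $U_t\to U^*$.*

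That estimator depends on the population. For an estimator $A$ chosen without knowing the population, define

$$
\operatorname{Reg}(A)=\sup_{\mu,s}\ \limsup_{t\to\infty}\,(U^*-U_t).
$$

The head can represent Chow's rule on every instance, so this loss is due entirely to training. Let $\mathsf T_G$ be the Chebyshev polynomial of degree $G$.

**Theorem 4 (Exact minimax loss).** *For all $\lambda>0$, $G\ge1$ and $p_0\in(0,1)$,*

$$
\inf_{A\ \mathrm{faithful}}\operatorname{Reg}(A)=R_G:=\max_{z\in[t^*,1]}\frac{2\,m(z)}{1+\mathsf T_G(2z/t^*-1)} .
$$

*Moreover $0.41\min\{1,\lambda/G^2\}\le R_G\le\min\{1,\lambda/G^2\}$.*

*Proof idea.* Chebyshev extrapolation gives the largest mass that can sit at $z$ while the first $G$ moments remain those of a measure on $[0,t^*]$. The same polynomial, used as a drift, recovers Chow's rule on every population with more utility at stake.

Vanilla policy gradient and RLOO have the drift of a one-rollout estimator. Their worst-case loss is $R_1=t^*$ at every group size.

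The Chebyshev estimator can have enormous variance, so we also consider a restricted class. For $B\ge1$, call an estimator *$B$-bounded* if $|A_i|\le B\lambda$ and $d(v,0)\le-\lambda\sigma'(v)$. The second condition fixes the scale: hopeless prompts are discouraged at least as strongly as under vanilla policy gradient.

**Theorem 5 (Bounded advantages).** *Let $G\ge2$ and $1\le\lambda\le G$.*

*(i) Every faithful $B$-bounded estimator satisfies*

$$
\operatorname{Reg}(A)\ge\frac{\sqrt{\lambda/G}}{40\,\log_2^{3/2}(16B)} .
$$

*(ii) The estimator*

$$
A_i=r_i\Big(1+G\cdot\mathbf 1\Big\{\sum_{j\ne i}r_j>-1\Big\}\Big) \tag{4}
$$

*is faithful and $(G+1)$-bounded, and $\operatorname{Reg}(A)\le143\sqrt{\lambda/((G-1)p_0)}$.*

At fixed $p_0$, a small worst-case loss $\varepsilon$ thus costs $\Theta(\sqrt{\lambda/\varepsilon})$ rollouts per prompt with unrestricted advantages. It costs $\tilde\Theta(\lambda/\varepsilon^2)$ with polynomially bounded ones.

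## 5 Exact Examples

The two-type population of Che et al. puts equal mass at $q=0.2$ and $q=0.9$, with $\lambda=4.5$ and $t^*\approx0.818$. Here $\tau_1=0.55$, $\tau_2\approx0.773$ and $\tau_3=0.9$. In the setting of Theorem 1, every faithful reward-based estimator with two rollouts collapses, and one with three rollouts does not.

For uniform $\mu$ and $s=q$, Theorems 2 and 3 give a critical penalty $\tau_G(\mu_s)/(1-\tau_G(\mu_s))$. Below it, some faithful estimator learns Chow's rule on the frozen head. Above it, all of them converge to total refusal.

| $G$ | 1 | 2 | 3 | 4 | 8 |
|---|---|---|---|---|---|
| critical $\lambda$, uniform $\mu$ | $2$ | $3$ | $3+\sqrt6$ | $4+\sqrt{10}$ | $19.6$ |
| $R_G$ at $\lambda=4.5$ | $0.818$ | $0.479$ | $0.232$ | $0.127$ | $0.031$ |

## 6 Related Work

Che et al. (2026) supply the model, the shared-bias mechanism and the report-level repair. Their collapse results treat specific estimators and describe a plateau that eventually ends. Chen and Li (2026) find an exact starvation boundary for one prompt with trainable accuracy under a mirror-gradient flow. Bottman and Oblomkov (2026) give a first-order collapse criterion for mean-centered advantages. KARL (Gao et al. 2026) and TIAR (Pan et al. 2026) propose adaptive abstention rewards. We know of no earlier collapse bound that ranges over all faithful group estimators.

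Davis and Recht (2025) identify group advantages for binary rewards with Bernstein polynomials. Moment conditions on competence appear in Karge's (2026) jury theorems with abstention. Failures of a fixed gradient method caused by shared features are studied by Mei et al. (2023) and Razin et al. (2025).

Our tools are classical. The extremal property of Gauss nodes goes back to Chebyshev (Szegő 1975; Karlin and Studden 1966). Pairing moment matching with Chebyshev estimators follows Wu and Yang (2019); see Tian, Kong, and Valiant (2017) for binomial mixtures. The monotone quantity in Lemma C.1 is the perceptron potential (Novikoff 1962).

## 7 Limitations and Conclusion

**Dynamics.** The results concern expected updates with fixed accuracies. We do not analyze sampling noise or trainable content, and we report no experiments. Permanent collapse and the minimax laws are proved at $\beta=0$. The anchored statements are Theorem 1 and Theorem 2(iii). We do not treat the boundary case $\tau_G=t^*$.

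**Geometry.** The trap uses a nonnegative signal, as sigmoid readouts provide, and Euclidean gradients. Centering the signal or using natural gradients breaks that argument. Theorem 1 needs no sign condition on the features.

**Memory.** Learned critics and statistics accumulated per prompt lie outside our class.

**Conclusion.** Redesigning the advantage estimator moves the collapse threshold from the mean accuracy to the largest quadrature node, and no further. At every finite group size, an estimator that teaches Chow's decision on each prompt separately will refuse everything on some population whose optimal rule the gate can represent.

## Appendix A. Proof of Lemma 1

We use Gauss quadrature in the following form (Szegő 1975, §3.4). A finite positive measure on $[0,1]$ with more than $n$ support points has an $n$-point rule with positive weights that is exact through degree $2n-1$. Its nodes lie in $(0,1)$ and are the zeros of the degree-$n$ orthogonal polynomial.

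Write $G=2n-1+e$ with $e\in\{0,1\}$. Let $(\xi_j,\pi_j)$ be this rule for $q^e\nu$. If $q^e\nu$ has at most $n$ support points, use the measure itself as the rule.

For $e=0$, the rule matches the first $G$ moments of $\nu$. For $e=1$, apply it to $(f(q)-f(0))/q$. For $\deg f\le G$ this gives

$$
\int f\,d\nu=\Big(1-\sum_j\frac{\pi_j}{\xi_j}\Big)f(0)+\sum_j\frac{\pi_j}{\xi_j}f(\xi_j).
$$

Taking $f=\prod_j(1-q/\xi_j)^2$ shows that the weight at $0$ is nonnegative. In both cases, therefore, $\tau_G(\nu)\le\xi:=\max_j\xi_j$.

Let $V=q^e\prod_{\xi_j<\xi}(q-\xi_j)^2$. It is nonnegative on $[0,1]$, has degree at most $G-1$, and satisfies

$$
\int V\,d\nu>0,\qquad \int qV\,d\nu=\xi\int V\,d\nu .
$$

Any measure with the same first $G$ moments satisfies these relations too, so it cannot live on $[0,\tau]$ with $\tau<\xi$. Hence $\tau_G(\nu)=\xi$, which proves (a). If $\xi>t^*$, then $\int mV\,d\nu=m(\xi)\int V\,d\nu>0$, and $W=V+\eta$ proves (c) for small $\eta>0$.

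For (b), let $\nu'$ be a matching measure on $[0,\xi]$. Then

$$
\int mW\,d\nu=\int mW\,d\nu'\le m(\xi)\int W\,d\nu',\qquad m(\xi)<0 .
$$

If $\int W\,d\nu'=0$, then $\int W\,d\nu=0$ as well, and both measures live on the at most $G-1$ zeros of $W$. Equal moments then force $\nu=\nu'$, by the Vandermonde determinant. This contradicts the mass of $\nu$ above $t^*$. ∎

## Appendix B. Proof of Theorem 1

**(Factoring the drift.)** Conditioning on whether rollout $i$ answers gives $d=p(1-p)D(p,q)$. Here $D$ is a polynomial of degree at most $G-1$ in $p$ and at most $G$ in $q$. Faithfulness makes $m$ a factor of $D$. Extracting the largest power of $p$,

$$
d=p^k(1-p)\,m(q)\,V(p,q),\qquad 1\le k\le G.
$$

For every $p\in[0,1)$, the polynomial $V(p,\cdot)$ is nonzero and nonnegative on $[0,1]$.

The function $H(v,q)=e^{-kv}d=(1-p)^{k+1}mV$ is bounded and uniformly Lipschitz in $v$. By Lemma 1(b) and compactness of $[0,\sigma(b)]$, there is $\alpha>0$ with $\mathbb EH(c,q)\le-3\alpha$ for all $c\le b$. Choose $\rho\in(0,1]$ such that

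$$
|e^{-kc}d(c+z,q)-H(c,q)|\le\alpha\qquad\text{whenever }|z|\le\rho.
$$

**(Bootstrap.)** Let $\tilde d=d-\beta\sigma'(v)(v-v_0)$, and take $\delta_0<\rho$. Run the flow for as long as

$$
\sup_x|\delta h|\le\rho,\qquad \sup_x\beta\sigma'(v)|v-v_0|\,e^{-kc_0}\le\alpha. \tag{5}
$$

On this interval $c_0$ decreases from $b$, and for a constant $K$,

$$
\alpha e^{kc_0}\le-\dot c_0\le\mathbb E|\tilde d|\le Ke^{kc_0}.
$$

So $k\alpha\le\frac{d}{dt}e^{-kc_0}\le kK$. This gives $e^{-kc_0}\asymp1+t$, and $p_t(x)\asymp(1+t)^{-1/k}$ uniformly in $x$.

Since $|\frac{d}{dt}\delta h|\le\delta\|\dot\omega\|\le\delta^2\,\mathbb E|\tilde d|$, the first quantity in (5) is at most $\delta+O(\delta^2\log(2+t))$. Since $|v-v_0|\le b-c_0+2$, the second is $O(\beta(1+t)^{1-1/k}\log(2+t))$. For small $\kappa$ and $\delta_0$, both stay below half their limits throughout the stated window. Hence (5) cannot fail there, which proves (i).

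**(Converse.)** Take $W$ from Lemma 1(c). By (3), the flow ascends $\Psi-\beta\mathcal K$, where $\Psi=\mathbb E[p^GmW]/G$ and $\mathcal K\ge0$ is the mean KL to the initial gate. Since $\mathcal K$ starts at zero, $\Psi_t\ge\Psi_0$. For small $\delta_0$,

$$
\Psi_0\ge\frac{\sigma(b)^G\,\mathbb E[mW]}{2G}>0.
$$

Finally, $G\Psi_t\le\|W\|_\infty\,\mathbb E[p_t\mathbf 1\{q>t^*\}]$, which proves (ii). ∎

## Appendix C. Proof of Theorem 2

For the frozen head the flow is $\dot c_0=\mathbb E[d]$, $\dot c_4=\mathbb E[s\,d]$.

**Lemma C.1 (No resting point).** *For the frozen head and a faithful estimator, $\int_0^\infty\mathbb E|d|\,dt=\infty$. For all $C,M>0$, at all sufficiently late times, $c_4\le C$ implies $\sup_qv<-M$.*

*Proof.* Let $u=c_4-s^*c_0$. Then $\dot u=\mathbb E[(s-s^*)d]$ is a continuous, strictly positive function of $\theta$.

Suppose $\theta$ visits a compact set at arbitrarily late times. Its speed is bounded, so $u$ gains a fixed amount in the unit of time after each visit. Then $u\to\infty$, although $u$ is bounded on that set. Hence $\|\theta\|\to\infty$. Since $\|\dot\theta\|\le2\,\mathbb E|d|$, the integral diverges.

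On the set $\{u\ge u(0),\ c_4\le C,\ \sup_qv\ge-M\}$ we have

$$
-M-C\le c_0\le\frac{C-u(0)}{s^*},\qquad u(0)+s^*c_0\le c_4\le C.
$$

This set is bounded, so the trajectory eventually leaves it for good. ∎

**(Frozen head.)** Let $\nu'$ on $[0,\tau_G(\mu_s)]$ match the first $G$ moments of $\mu_s$. Under the hypothesis of (i) or (ii),

$$
\mathbb E[s\,d(c,q)]=\mathbb E[s]\int d(c,q)\,\nu'(dq)<0\qquad\text{for every }c\in\mathbb R. \tag{6}
$$

Thus $\dot c_4<0$ whenever $c_4=0$, and so $c_4<0$ for all $t>0$. For a faithful estimator, Lemma C.1 now gives $\sup_qp_t\to0$. This conclusion uses only faithfulness and the inequality in (6).

The same moment matching gives $\mathbb E[s\,m]<0$, so $s^*\,\mathbb Em\le\mathbb E[s\,m]<0$. Whenever $p_t$ is nonincreasing in $q$, we have $(p_t(q)-p_t(t^*))\,m(q)\le0$. Therefore $U_t\le p_t(t^*)\,\mathbb Em<0$.

**(Full head.)** Put $\phi(s)=\sigma(ws+a)$. If $w\ge0$ and $a\ge-2$, then

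$$
\frac{s\phi'(s)}{\phi(s)}=\frac{ws}{1+e^{ws+a}}\le1,
$$

because $1+e^{y-2}\ge y$. So $\phi(s)/s$ is nonincreasing. At any such point with $c_4=0$, faithfulness and (6) give

$$
\dot c_4=\mathbb E[\phi\,d]\le\frac{\phi(s^*)}{s^*}\,\mathbb E[s\,d]<0. \tag{7}
$$

In particular, $c_4<0$ and $w>0$ on some maximal interval $(0,T)$. On that interval,

$$
\frac{d}{dt}(s^*a-w)=-c_4\,\mathbb E[\sigma'(ws+a)(s-s^*)d]\ge0,
$$

so $a\ge w/s^*-2\ge-2$.

Suppose $T<\infty$. If $c_4(T)=0$, then (7) contradicts $c_4$ reaching zero from below. Otherwise $c_4(T)<0$ and $w(T)=0$. The policy is then flat, so (6) gives $\dot w=c_4\sigma'(a)\,\mathbb E[s\,d]>0$. This contradicts $w$ reaching zero from above. Hence $T=\infty$, $p_t$ is decreasing in $q$, and $U_t<0$ as before.

**(Anchor.)** On the line $c_4=0$ of the frozen head,

$$
\dot c_4=\mathbb E[s\,d(c_0,q)]-\beta\sigma'(c_0)(c_0-b)\,\mathbb E[s].
$$

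This is negative for $c_0\ge b$. By compactness, it is also negative for $\sigma^{-1}(\varepsilon)\le c_0\le b$ once $\beta$ is small. So a first return to $c_4=0$ has $\sigma(c_0)<\varepsilon$, and $U_t<0$ until then. ∎

**(The claim about GRPO.)** Let $G\ge2$, and consider a group with $j$ correct and $l$ wrong answers. The advantages sum to zero, so the gate update vanishes unless $0<j+l<G$. In that case it equals

$$
\frac{G-j-l}{G}\cdot\frac{y}{\sqrt{G-y^2}},\qquad y=\frac{j-\lambda l}{\sqrt{j+\lambda^2l}} .
$$

At $\lambda=1$, exchanging $j$ and $l$ flips the sign. Pairing these outcomes shows that the drift has the sign of $q-\frac12$. Also $\partial_\lambda y=-jl(1+\lambda)(j+\lambda^2l)^{-3/2}\le0$, so raising $\lambda$ can only lower the drift.

## Appendix D. Recovery and Proof of Theorem 3

We work with the frozen head. Call an estimator *regular* if $d=m(q)\,p^j(1-p)Z(v,q)$ for some $j\ge1$, with $Z$ between two positive constants. Weighted estimators with $W>0$ are regular, and so is (4). For a regular estimator, the flow ascends

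$$
\Psi=\mathbb E\int_{-\infty}^{v(q)}d(z,q)\,dz .
$$

Lemma C.1 gives the following principle for a differentiable function $y(t)$.

> (∗) Suppose that for each $M$ there is $\kappa>0$ such that, at all late times, $y\le M$ implies $\dot y\ge\kappa\,\mathbb E|d|$. Then $y\to\infty$.

Indeed, the divergent integral forces $y$ above $M$, and it cannot cross back.

**Lemma D.1 (Recovery).** *For a regular estimator: (a) $\liminf_t U_t\ge0$; (b) if $c_4\to\infty$, then $U_t\to U^*$; (c) if $\Psi_0>0$, then $c_4\to\infty$.*

*Proof.* Write $d=d_+-d_-$ for the positive and negative parts. For any $q_1$,

$$
\dot v(q_1)=\mathbb E[(1+s(q_1)s)\,d],\qquad 1\le1+s(q_1)s\le2. \tag{8}
$$

(a) For $\mu$-almost every $q_1<t^*$ there is $q_0\in[q_1,t^*)$ with $\mu([q_1,q_0])>0$. Fix $M$, and suppose $v(q_1)\ge-M$ at a late time. By Lemma C.1, $c_4$ then exceeds any prescribed constant. So all logits on $[q_1,1]$ are at least $-M$, and there $p^j(1-p)\asymp e^{-v}$. Hence, for a constant $c>0$ independent of time,

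$$
\frac{\mathbb Ed_-}{\mathbb Ed_+}\ge c\,e^{c_4(s^*-s(q_0))}\ge3 .
$$

By (8), $\dot v(q_1)\le2\,\mathbb Ed_+-\mathbb Ed_-\le-\frac14\mathbb E|d|$. Applying (∗) to $-v(q_1)$ gives $p_t(q_1)\to0$. Dominated convergence proves (a).

(b) For $\mu$-almost every $q_1>t^*$ there is $q_0\in(t^*,q_1]$ with $\mu([q_0,q_1])>0$. If $v(q_1)\le M$ at a late time, then $p^j(1-p)\asymp e^{jv}$ on $[0,q_1]$. Hence

$$
\frac{\mathbb Ed_+}{\mathbb Ed_-}\ge c\,e^{jc_4(s(q_0)-s^*)}\ge3 .
$$

By (8), $\dot v(q_1)\ge\frac14\mathbb E|d|$, so $p_t(q_1)\to1$. Together with the proof of (a), this gives $U_t\to U^*$.

(c) We have $0<\Psi_0\le\Psi_t\le K\sup_qp_t$ for a constant $K$. So $\sup_qv$ is bounded below, and Lemma C.1 forces $c_4\to\infty$. ∎

**Proof of Theorem 3.** Lemma 1(c), applied to $\mu_s$, gives $W>0$ with $\mathbb E[s\,mW]>0$. The drift is $\chi(v)\,mW$, where $\chi=p^G(1-p)$. Thus $\dot c_4>0$ whenever $c_4=0$, and $c_4\ge0$ at all times.

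Fix $C>0$. At late times, $c_4\le C$ forces all logits to be negative, by Lemma C.1. On negative logits, $0\le(\log\chi)'\le G$. With $\chi^*=\chi(v(t^*))$, it follows that

$$
\dot c_4\ge\chi^*\,\mathbb E[s\,mW],\qquad \mathbb E|d|\le e^{GC}\chi^*\,\mathbb E|mW| .
$$

By (∗), $c_4\to\infty$. Lemma D.1(b) finishes the proof. ∎

## Appendix E. Proofs of the Minimax Results

**Lemma E.1 (A hidden atom).** *Let $l<u<z$ and $L\ge1$, and put $\Lambda=\mathsf T_L\big(1+2\frac{z-u}{u-l}\big)>1$. There are probability measures $\nu$ on $[l,u]\cup\{z\}$ and $\nu'$ on $[l,u]$ with the same first $L$ moments and $\nu\{z\}=2/(1+\Lambda)$.*

*Proof.* Let $x_0,\dots,x_L$ be the extreme points of the Chebyshev polynomial rescaled to $[l,u]$. Lagrange interpolation gives $f(z)=\sum_j\ell_jf(x_j)$ for $\deg f\le L$. The coefficients $\ell_j$ alternate in sign and are positive at the rightmost node, as are the Chebyshev values $\pm1$. So $\sum_j\ell_j=1$ and $\sum_j|\ell_j|=\Lambda$.

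The measures $\delta_z+\sum_j(\ell_j)_-\delta_{x_j}$ and $\sum_j(\ell_j)_+\delta_{x_j}$ therefore have equal moments through order $L$ and total mass $(1+\Lambda)/2$. Normalize them. ∎

For a strictly positive signal, choosing $\mu\propto\nu/s$ gives

$$
\mu_s=\nu,\qquad \mu\{z\}\ge(\min s)\,\nu\{z\}. \tag{9}
$$

**Proof of Corollary 1.** Use Lemma E.1 with $l=0$, $0<u<\min\{t_0,t^*\}$, $z=1$ and $L=G$. Take $s=(1+q)/2$ in (9), and apply Theorem 2(ii). ∎

### Proof of Theorem 4

**(Lower bound.)** Fix $z\in(t^*,1]$ and $0<u<t^*$. Use Lemma E.1 with $l=0$ and $L=G$, and take $s=1-\eta+\eta q$ in (9), with $0<\eta<1$. Then $\tau_G(\mu_s)\le u<t^*$. By Theorem 2, every faithful estimator has $U_t\to0$, while

$$
U^*\ge(1-\eta)\,\frac{2\,m(z)}{1+\mathsf T_G(2z/u-1)} .
$$

Let $u\uparrow t^*$ and $\eta\downarrow0$, and maximize over $z$.

**(Upper bound.)** Put $P(q)=\mathsf T_G(2q/t^*-1)$. Then $|P|\le1$ on $[0,t^*]$, $P(t^*)=1$, and $P>1$ above $t^*$. So for $\eta>0$,

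$$
W=\frac{P-1}{m}+\eta
$$

is a polynomial of degree $G-1$ with $W\ge\eta$ on $[0,1]$. Use the estimator weighted by $W$.

If $\mathbb E[mW]>0$, then $\Psi_0>0$ and the loss is zero by Lemma D.1(b,c). Otherwise $\mathbb E[P-1]\le-\eta\,\mathbb Em\le\eta\lambda$. The definition of $R_G$ gives $m_+\le R_G(1+P)/2$ on all of $[0,1]$, so

$$
U^*\le R_G(1+\eta\lambda/2).
$$

By Lemma D.1(a), the loss is at most $U^*$. Let $\eta\downarrow0$.

**(Size of $R_G$.)** Substituting $z=t^*\cosh^2y$ gives

$$
R_G=\max_{0\le y\le y_0}\frac{\lambda\sinh^2y}{\cosh^2(Gy)},\qquad \sinh y_0=\lambda^{-1/2}.
$$

The upper estimate follows from $\lambda\sinh^2y\le1$ and $G\sinh y\le\sinh(Gy)$. For the lower estimate, take $y=\min\{y_0,1/G\}$ and use $1/\cosh^2(1)>0.41$. ∎

### Proof of Theorem 5(i)

**(Bounded advantages give a smooth drift.)** Fix $v$. Let $Y_1,\dots,Y_G$ be independent Bernoulli$(q)$ variables indicating whether each rollout would be correct if it answered. Averaging over the gates gives $d(v,q)=\mathbb E_qF(Y)$ for a function $F$ that does not depend on $q$. Since $\mathbb E|\mathbf 1\{r_i\ne0\}-p|=2\sigma'(v)$, we have $|F|\le M:=2B\lambda\sigma'(v)$.

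Put $\varsigma^2=t^*(1-t^*)$. The likelihood ratio of $Y$ under $q$ relative to $t^*$ is

$$
\prod_i\Big(1+(q-t^*)\frac{Y_i-t^*}{\varsigma^2}\Big).
$$

Its coefficient of $(q-t^*)^j$ is a sum of $\binom Gj$ terms that are orthogonal under $t^*$, each with second moment $\varsigma^{-2j}$. By Cauchy–Schwarz,

$$
d(v,q)=\sum_{j=0}^G\gamma_j\,(q-t^*)^j,\qquad |\gamma_j|\le M\binom Gj^{1/2}\varsigma^{-j}.
$$

**(The population.)** Set

$$
L=\min\{G,\lceil\log_2 (8B)\rceil\},\qquad \Delta=\frac{\varsigma}{4}\sqrt{\frac LG},\qquad z=t^*+\frac{\Delta}{L^2}.
$$

Then $\Delta\le t^*/4$ and $m(z)=\frac14\sqrt{\lambda/G}\,L^{-3/2}\le\frac14$, so $[t^*-\Delta,z]\subset[0,1]$. Apply Lemma E.1 on $[t^*-\Delta,t^*]$ to obtain $\nu_0$ and $\nu_0'$. Since $\mathsf T_L(1+2/L^2)\le\cosh2$, we have $\nu_0\{z\}>0.41$.

Faithfulness gives $\int d(v,q)\,\nu_0'(dq)\le0$. The two measures share $L$ moments and lie within $\Delta$ of $t^*$. Using $\binom Gj\le(eG/j)^j$,

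$$
\int d(v,q)\,\nu_0(dq)\le2M\sum_{j=L+1}^{G}\binom Gj^{1/2}\Big(\frac\Delta\varsigma\Big)^j\le2M\sum_{j=L+1}^G2^{-j}\le\frac{\lambda\sigma'(v)}2 .
$$

The last step holds because either the sum is empty or $2^{-L}\le1/(8B)$.

Let $\nu=\frac12(\nu_0+\delta_0)$. Since $d(v,0)\le-\lambda\sigma'(v)$, we get $\int d(v,q)\,\nu(dq)<0$ for every $v$. Take $s=(1+q)/2$ in (9). The inequality in (6) holds, so $U_t\to0$. Meanwhile $\mu\{z\}>1/10$, so $U^*\ge m(z)/10$. Finally, $L\le\log_2(16B)$. ∎

### Proof of Theorem 5(ii)

Let $n=G-1$ and $\Pi(p,q)=\Pr[r_1+\dots+r_n>-1]$. The drift of (4) is $\sigma'(v)\,m(q)(1+G\Pi)$, so the estimator is faithful, regular and $(G+1)$-bounded.

Put $\epsilon=\sqrt{\lambda/(np_0)}$. By Lemma D.1, it suffices to show that $U^*>143\epsilon$ implies

$$
\Psi_0=\mathbb E\Big[m(q)\int_0^{p_0}(1+G\Pi)\,dp\Big]>0 .
$$

Since $U^*\le1$, we may assume $\epsilon\le1$.

**(Profitable prompts.)** Feige (2006, Theorem 1) proves that independent nonnegative variables $X_i$ with means at most $1$ satisfy $\Pr[\sum X_i<\sum\mathbb EX_i+1]\ge1/13$. For $q\ge t^*$, apply this to $X_i=1-r_i$. It gives $\Pi\ge1/13$.

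**(Losing prompts.)** Let $x=-m(q)>0$. One rollout has

$$
\mathbb Er=-px,\qquad \mathbb Er^2=p\big(\lambda+(\lambda-1)x\big)\le p\lambda(1+x).
$$

Take $\zeta=x/(2\lambda(1+x))\le\frac12$, and use $e^y\le1+y+y^2$ for $y\le1$. Markov's inequality gives

$$
\Pi\le e^{\zeta}\big(\mathbb Ee^{\zeta r}\big)^n\le2\exp\Big(-\frac{npx^2}{4\lambda(1+x)}\Big).
$$

Integrating in $p$, and also using $\Pi\le1$,

$$
x\int_0^{p_0}\Pi\,dp\le p_0\min\{x,\ 8\epsilon^2(1+1/x)\}\le10\,p_0\,\epsilon .
$$

For the last step, use the first term when $x\le4\epsilon$ and the second otherwise.

**(Combining.)** Since $m\ge-\lambda$ and $\lambda/G\le\epsilon^2\le\epsilon$,

$$
\Psi_0\ge p_0\Big(-\lambda+\frac{GU^*}{13}-10G\epsilon\Big)\ge p_0G\Big(\frac{U^*}{13}-11\epsilon\Big)>0 .\qquad∎
$$
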